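# The Optimal Partition of an Integral Relaxation: Simpler Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the linear relaxation of a binary program is feasible and has binary extreme points. Holder showed that one strictly complementary solution of the relaxation then reveals which variables are 0 in every optimal binary solution, which are 1 in every such solution, and which take both values. We prove this theorem by choosing a lexicographically largest optimal solution. The proof uses no convex decomposition, duality, or interior-point assumption. We also treat Holder's parametric assignment model, in which jobs have unit capacity and the demand of one sailor varies. A single counting argument gives an exact formula for the next break point of the optimal value. The formula implies his three theorems on break points, once a double count in one of them is removed.

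**Key words:** Assignment Problems, Lexicographic Order, Matchings, Optimal Partition, Parametric Analysis

## 1 Introduction

An assignment problem often has many optimal solutions, and a planner may care more about the available choices than about any one solution. A simplex method returns one optimal vertex. A path-following method converges instead to a strictly complementary solution, which is fractional whenever the optimum is not unique. The main theorem of Holder [8, Theorem 1] is that this fractional point identifies, variable by variable, the values taken by the optimal binary solutions. He used it to build job lists for sailors in the United States Navy.

The proof in [8] deduces from an interior-point assumption that the optimal set is bounded, and then writes the strictly complementary solution as a convex combination of vertices. The interior-point assumption is easy to remove. What remains is the simplest proof we know of, and it rests on Minkowski's theorem that a compact convex set in $\mathbb{R}^n$ is the convex hull of its extreme points. We remove this step as well: for each coordinate we exhibit one optimal vertex that decides the question. Our device, the lexicographic maximum, is a classical way of producing an extreme point, and we claim only its use here. Since the theorem is elementary, the saving is one of prerequisites more than of length.

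The saving is larger for Theorems 3, 4, and 5 of [8], which concern the break points of a parametric problem. Their proofs use total unimodularity, Hall's Matching Theorem, and two separate flow arguments. We obtain all three from one formula, with a necessary correction to Theorem 4. The proof of the formula is the reachable-set argument of Ford and Fulkerson [5]. Theorem numbers from [8] refer to the post-print dated March 7, 2002.

Several related results should be noted. Cechlárová [2] gives procedures that classify the edges of an assignment or transportation problem by their behavior across all optimal solutions. German, Briant, Cambazard, and Jost [6] find the fixed variables of an integral formulation with one linear program, and Claus et al. [3] extend that work to weighted constraints. Volgenant [12] replaces Holder's list-generation procedure with shortest-path computations. We know that note only through its abstract, and we make no priority claim for our break point formula.

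## 2 Notation, Terminology, and the Main Result

Let $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$, and $c\in\mathbb{R}^n$, and let $e$ be the all-ones vector. The binary program and its relaxation are

$$BLP:\ \min\{c^Tx : Ax=b,\ x\in\{0,1\}^n\},\qquad LPR:\ \min\{c^Tx : Ax=b,\ 0\le x\le e\}.$$

We make one assumption.

> **(I)** *LPR* is feasible, and every extreme point of its optimal set is binary.

The optimal set is a face of the feasible region, so (I) holds whenever that region is non-empty and has binary extreme points.

In standard form, *LPR* has the variables $z=(x,e-x)\in\mathbb{R}^{2n}$. Let $Z^*$ be its optimal set in these variables. This set is non-empty and compact, and its extreme points are binary. The *optimal partition* $(B|N)$ is given by

$$B=\{k : z_k>0 \text{ for some } z\in Z^*\},\qquad N=\{1,\dots,2n\}\setminus B.$$

A point $z^*=(x^*,e-x^*)\in Z^*$ is *strictly complementary* if $z^*_k>0$ for every $k\in B$. For such a point, put

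$$N'=\{i : x^*_i=0\},\qquad U'=\{i : x^*_i=1\},\qquad M'=\{i : 0<x_i^*<1\}.$$

**Theorem 1 (Holder [8])** *Assume (I). Every optimal solution of BLP is 0 on $N'$ and 1 on $U'$. For each $i\in M'$, one optimal solution of BLP has $x_i=0$ and another has $x_i=1$.*

**Proof:** Fix a coordinate $k$. Let $v$ be the lexicographically largest point of the compact set $Z^*$, with coordinate $k$ compared first. For any $w\neq0$, one of $v+w$ and $v-w$ is lexicographically larger than $v$, and hence lies outside $Z^*$. So $v$ is an extreme point of $Z^*$, and it is binary.

In particular, the relaxation has a binary optimum, so the optimal solutions of *BLP* correspond exactly to the binary points of $Z^*$. Since $v$ maximizes $z_k$ over $Z^*$,

$$z^*_k>0\iff k\in B\iff v_k=1\iff z_k=1\text{ for some optimal solution of } BLP.$$

For $k=i$, this says that $x_i=1$ occurs in an optimal solution of *BLP* exactly when $x^*_i>0$. For $k=n+i$, it says that $x_i=0$ occurs exactly when $x_i^*<1$. These two statements are the theorem. ■

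The only fact borrowed here is that a continuous function attains its maximum on a non-empty compact set, which gives $v$ one coordinate at a time. The form of the constraints plays no role, so the proof applies unchanged when some of them are inequalities.

The integrality hypothesis in [8] is stated for $\mathcal{P}=\{x: Ax=b,\ x\ge0\}$. If $\mathcal P$ is understood to be the feasible region of the relaxation, then (I) is immediate. If it is read literally, (I) still follows from the standing assumptions of [8], which provide $\mathcal P\neq\emptyset$ and a pair $(y,s)$ with $A^Ty+s=c$ and $s>0$. Indeed, $c^Tx=b^Ty+s^Tx$ on $\mathcal P$, so the set $\mathcal P^*$ of minimizers over $\mathcal P$ is non-empty and compact. By the lexicographic argument, each coordinate is maximized over $\mathcal P^*$ at an extreme point, and this point is binary. Hence $\mathcal P^*\subseteq[0,1]^n$, so $\mathcal P^*$ is the optimal set of *LPR* and (I) holds. Theorem 1 therefore has the full strength of the original under either reading.

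## 3 The Assignment Problem

Let $S$ be a finite set of sailors, $J$ a finite set of jobs, and $\mathcal A\subseteq S\times J$ the set of permitted assignments. The costs $c_{ij}$ may be any real numbers, and $x_{ij}$ is understood to be 0 off $\mathcal A$. Fix a sailor $\hat\imath$. The relaxed parametric model of [8] is

$$
\begin{aligned}
ASPR_\theta:\quad \min\ & \sum_{(i,j)\in\mathcal A}c_{ij}x_{ij}\\
\text{s.t. } & \sum_j x_{ij}-r_i=1, && i\in S\setminus\{\hat\imath\},\\
& \sum_j x_{\hat\imath j}-r_{\hat\imath}=\theta,\\
& \sum_i x_{ij}+t_j=1, && j\in J,\\
& z=(x,r,t)\ge0 .
\end{aligned}
$$

We omit the bounds $x\le e$. The job constraints imply them, so they affect neither the optimal value nor the optimal $x$. From now on we write the problem as $\min\{c^Tz : Az=b+\theta e_{\hat\imath},\ z\ge0\}$, and we assume that it is feasible for $\theta=1$.

Let $f(\theta)$ be the optimal value, with $f(\theta)=+\infty$ if the problem is infeasible. A feasible $\theta$ is a *break point* if there is no neighborhood of $\theta$ on which $f$ is finite and affine. Thus the largest feasible $\theta$ counts as a break point. We write $\theta^1_{\hat\imath}$ for the smallest break point that is at least 1.

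For a feasible $\theta$, let $\mathcal A^*(\theta)$ be the set of pairs $(i,j)$ such that $x_{ij}>0$ in some optimal solution. For $W\subseteq S$, let

$$\Gamma_\theta(W)=\{j : (i,j)\in\mathcal A^*(\theta)\text{ for some } i\in W\}.$$

The graph $G^*=(S,J,\mathcal A^*(1))$ does not depend on $\hat\imath$, and we abbreviate $\Gamma_1$ to $\Gamma$. Following [8], we define

$$
\begin{aligned}
O_i&=\Gamma(\{i\}),\\
O'_i&=\{j\in O_i : i\text{ is the only neighbor of } j\text{ in } G^*\},\\
C'_{\hat\imath}&=\{i\ne\hat\imath : O_i\cap O_{\hat\imath}\neq\emptyset\text{ and } O'_i\ne\emptyset\},\\
O''_{\hat\imath}&=\{j\in O_{\hat\imath} : \text{every neighbor of } j\text{ in }G^*\text{ lies in }\{\hat\imath\}\cup C'_{\hat\imath}\}.
\end{aligned}
$$

Finally, let

$$K(G^*)=\min\{|\Gamma(W)|-|W| : \emptyset\ne W\subseteq S\}.$$

This is the *surplus* of $G^*$ in the sense of matching theory [9]. We exclude the empty set because admitting it would force $K(G^*)=0$ and only weaken the results below.

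## 4 Parametric Analysis

Throughout this section, $\theta_0\ge1$ is feasible and $(B|N)$ is the optimal partition of $ASPR_{\theta_0}$. We use one theorem of linear programming, due to Goldman and Tucker [7]. It states that if $\min\{c^Tz : Az=h,\ z\ge0\}$ has an optimal solution, then there are an optimal $z^*$ and a dual optimal $(y^*,s^*)$, with $A^Ty^*+s^*=c$ and $s^*\ge0$, such that $z^*+s^*>0$. By complementary slackness, $z^*$ is positive exactly on $B$ and $s^*$ is positive exactly on $N$.

The first result is the standard range calculation of parametric programming [1, 10, 11] (see also [4] for the classical theory). It is also the starting point in [8]. We include a proof to keep the paper self-contained.

**Lemma 1** *The smallest break point that is at least $\theta_0$ is*

$$\tau=\max\{\theta : Az=b+\theta e_{\hat\imath},\ z\ge0,\ z_N=0\}.\tag{1}$$

**Proof:** Let $I$ be the set of $\theta$ for which the system in (1) has a solution. It is an interval containing $\theta_0$. It has a largest element because the solutions $(z,\theta)$ with $\theta\ge\theta_0$ form a compact set.

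Take $(z^*,y^*,s^*)$ as above for $ASPR_{\theta_0}$, and put $\ell(\theta)=(b+\theta e_{\hat\imath})^Ty^*$. Every $z$ that is feasible for $ASPR_\theta$ satisfies $c^Tz=\ell(\theta)+(s^*)^Tz$. Hence $f\ge\ell$, with equality exactly on $I$. If $f$ were affine near $\tau$, then the non-negative affine function $f-\ell$, being zero at $\tau$, would be zero near $\tau$. This contradicts the maximality of $\tau$, so $\tau$ is a break point.

Suppose that $\tau>\theta_0$, and let $z$ attain (1). Since $z^*_B>0$, for small $\varepsilon>0$ the vector $z^*+\varepsilon(z^*-z)$ solves the system in (1) with $\theta=\theta_0-\varepsilon(\tau-\theta_0)$. So $[\theta_0,\tau)$ lies in the interior of $I$ and contains no break point. ■

The next theorem evaluates (1). The break point is determined by the group of sailors containing $\hat\imath$ that has the fewest optimal jobs to spare.

**Theorem 2** *For every feasible $\theta_0\ge1$, the smallest break point of $f$ that is at least $\theta_0$ equals*

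$$1+\min\{|\Gamma_{\theta_0}(W)|-|W| : \hat\imath\in W\subseteq S\}.$$

**Proof:** Let $z=(x,r,t)$ attain the maximum $\tau$ in (1), and let $\hat\imath\in W\subseteq S$. Add the equations of the jobs in $\Gamma_{\theta_0}(W)$ and subtract those of the sailors in $W$. Because $x$ vanishes off $\mathcal A^*(\theta_0)$, this gives

$$1+|\Gamma_{\theta_0}(W)|-|W|-\tau\;=\sum_{j\in\Gamma_{\theta_0}(W)}\ \sum_{i\notin W}x_{ij}\;+\sum_{i\in W}r_i\;+\sum_{j\in\Gamma_{\theta_0}(W)}t_j.\tag{2}$$

The right-hand side is non-negative, so it suffices to find one $W$ for which it is zero.

Write $i\to i'$ if some job $j$ has $(i,j)\in\mathcal A^*(\theta_0)$ and $x_{i'j}>0$. Let $W$ consist of $\hat\imath$ and all sailors reachable from $\hat\imath$ by such steps. Then the first sum in (2) is zero.

Suppose that one of the other sums is positive. Then some $i\in W$ has either $r_i>0$, or $t_j>0$ for a job $j$ with $(i,j)\in\mathcal A^*(\theta_0)$. Take a path from $\hat\imath$ to $i$, possibly of length zero. At each step $p\to q$ of the path, transfer $\varepsilon$ of the job witnessing that step from $q$ to $p$. Then compensate $i$: in the first case lower $r_i$ by $\varepsilon$, and in the second case raise $x_{ij}$ and lower $t_j$ by $\varepsilon$.

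All equations now hold with $\tau+\varepsilon$ in place of $\tau$. Only positive variables were lowered, and only variables indexed by $B$ were raised. For small $\varepsilon>0$ this contradicts the maximality of $\tau$. So the right-hand side of (2) is zero, and Lemma 1 completes the proof. ■

Parts (a), (b), and (c) of the following corollary correspond to Theorems 3, 4, and 5 of [8].

**Corollary 1** *Assume that $ASPR_1$ is feasible.*

*(a) Every break point that is at least 1 is an integer.*

*(b) $|O_{\hat\imath}|\ \ge\ \theta^1_{\hat\imath}\ \ge\ |O''_{\hat\imath}|=|O'_{\hat\imath}|+|O''_{\hat\imath}\setminus O'_{\hat\imath}|$.*

*(c) $\theta^1_{\hat\imath}\ge K(G^*)+1$, and equality holds for at least one choice of $\hat\imath$.*

**Proof:** For (a), apply Theorem 2 with $\theta_0$ equal to the break point. For the other parts take $\theta_0=1$. The inequality in (c) is then immediate, and equality holds when $\hat\imath$ belongs to a set attaining $K(G^*)$. The choice $W=\{\hat\imath\}$ gives the upper bound in (b), and the equality in (b) holds because $O'_{\hat\imath}\subseteq O''_{\hat\imath}$.

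For the lower bound in (b), let $\hat\imath\in W$, and split $W\setminus\{\hat\imath\}$ into $W_1=W\cap C'_{\hat\imath}$ and the remainder $W_2$. By their definitions, the sets

$$O''_{\hat\imath},\qquad O'_i\ \ (i\in W_1),\qquad \Gamma(W_2)$$

are pairwise disjoint subsets of $\Gamma(W)$, and each of these $O'_i$ is non-empty. Also $|\Gamma(W_2)|\ge|W_2|$, because an optimal solution supplies at least one unit to each sailor in $W_2$ from the unit-capacity jobs in $\Gamma(W_2)$. Therefore $|\Gamma(W)|\ge|O''_{\hat\imath}|+|W|-1$, and Theorem 2 gives the bound. ■

The lower bound is printed in [8] as $|O'_{\hat\imath}|+|O''_{\hat\imath}|$. With the definitions given there, this counts $O'_{\hat\imath}$ twice, and the bound is false. For one sailor and one job, $\theta^1_{\hat\imath}=1$ while $|O'_{\hat\imath}|+|O''_{\hat\imath}|=2$. The argument in [8] treats the two sets as separate supplies of jobs, so part (b) is evidently the intended statement.

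## 5 Conclusions

Both proofs examine a single extremal solution. Under assumption (I), a lexicographically largest optimal solution decides whether a given variable can take a given binary value, and this proves Holder's main theorem without representing the optimal set as a convex hull. In the parametric assignment model, a solution that maximizes $\theta$ while vanishing on $N$ exposes a group of sailors with no jobs to spare. Counting the jobs of this group gives the next break point exactly, and the integrality and the bounds of Corollary 1 follow.
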